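# The Price of an Unknown Dictionary: Mean Width as an Information-Theoretic Limit of Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature selection from data $x=D^{\mathsf T}s$, where the factors $s$ are hidden, the dictionary $D$ is unknown, and the signal has a representation in a convex coefficient set $K$. Guarantees for the generalized Lasso in this model are stated in terms of Gaussian mean widths. When $D$ is known, these widths can be replaced by local entropies, which may be far smaller. We show that they become necessary when $D$ is unknown. First, for every convex signal set, every density of the factors and every sample size, the generalized Lasso has exactly the optimal worst-case probability of stable recovery. In particular, its phase transition at the statistical dimension is a limit for all methods. Second, for Gaussian factors, symmetric $K$ and non-linear observations, we determine the sample complexity up to constants: the local entropy gives the number of labels, and the local mean width gives the total number of samples. Third, at accuracy $\varepsilon$ and noise level $\sigma\gtrsim\varepsilon$, not knowing $D$ multiplies the sample size by a factor whose worst-case order is $1+\mathrm{Dv}(K)\varepsilon^2/\sigma^2$, where $\mathrm{Dv}(K)$ is a Dvoretzky dimension.

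**Key words.** Feature selection, Gaussian mean width, generalized Lasso, local entropy, minimax lower bounds, phase transitions, unlabeled data.

## 1. Introduction

### 1.1 Motivation: Learning from Hidden Factors

A mass spectrum is a superposition of peaks whose heights record protein concentrations. A diagnosis depends on the concentrations, but only the spectrum is measured. Genzel and Kutyniok [10] describe such situations by
$$
x_i=D^{\mathsf T}s_i\in\mathbb R^d,\qquad y_i=f(\langle s_i,z_0\rangle),\qquad i=1,\dots,m.
$$
The factors $s_i\in\mathbb R^p$ are hidden, and both the *dictionary* $D\in\mathbb R^{p\times d}$ and the non-linearity $f$ are unknown. One looks for a *feature vector* $\hat\beta\in\mathbb R^d$ such that $D\hat\beta$ is close to a multiple of the signal $z_0$. The prior knowledge is that this multiple lies in $DK$ for a known convex set $K$.

They analyze estimators such as the *generalized Lasso*
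$$
\hat\beta\in\operatorname*{argmin}_{\beta\in K}\sum_{i=1}^m(y_i-\langle x_i,\beta\rangle)^2. \tag{$P_K$}
$$
For Gaussian factors, they bound its error by a multiple of $(w(DK)^2/m)^{1/4}$, where $w$ is the Gaussian mean width. The estimator never uses $D$, and the bound is unaffected by redundant features. They interpret this as an *oracle property*: little seems to be lost by working with the raw data. Deciding whether this is so requires lower bounds, and it leads to three questions.

- **(Q1)** Does the mean width reflect a limitation of $(P_K)$, or of the problem itself?
- **(Q2)** How many samples are needed for a given accuracy, and how many of them must be labeled?
- **(Q3)** How much can be gained by knowing the dictionary?

### 1.2 Key Concepts: Blind Estimators and Decoy Features

We call an estimator *informed* if it may use $D$, and *blind* otherwise. An informed estimator knows which feature vectors represent nearly the same signal, so it can disregard all structure of $DK$ below the target accuracy. This is why it can beat the mean width. A blind estimator must infer from the sample which structure is negligible.

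Let $S\in\mathbb R^{m\times p}$ have rows $s_i$. The $j$-th feature is a column $D_j\in\mathbb R^p$, of which only the image $SD_j$ is observed. Suppose that all columns lie in a convex set $L$ and that one of them equals $z_0$. If $Sz_0$ is an interior point of $SL$, then $L$ contains many other points with almost the same image. We use such points as *decoy features*. They agree with the correct feature on the sample, but not on new data.

Up to a null event, $(P_K)$ is stable precisely when $Sz_0$ is not an interior point of $SL$. Decoys turn this condition for one method into a condition for all blind methods.

### 1.3 A First Result: Exact Optimality of the Generalized Lasso

Let the $s_i$ be independent with an arbitrary common density on $\mathbb R^p$. Let $L\subset\mathbb R^p$ be compact and convex with non-empty interior, and let $0\ne z_0\in L$. We observe
$$
y_i=\langle s_i,z_0\rangle+\sigma\zeta_i
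$$
with independent standard Gaussian $\zeta_i$. A pair $(K,D)$, with $K$ compact and convex, is *admissible* if $z_0\in DK\subset L$. Put
$$
\pi_m:=\mathbb P\big[\ker S\cap(L-z_0)=\{0\}\big],
$$
and let $\Delta_d$ be the convex hull of the standard basis of $\mathbb R^d$.

**Theorem 1.1.** *Let $m\ge1$ and $\alpha>0$.*

*(a) For every $\varepsilon>0$ there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and all admissible pairs, $(P_K)$ satisfies*
$$
\mathbb P[\|D\hat\beta-z_0\|\le\varepsilon]\ge\pi_m-\alpha.
$$

*(b) There is $\varepsilon>0$ such that the following holds for every $\sigma>0$ and all sufficiently large $d$. For every blind estimator $\hat\beta\in\mathbb R^d$, some admissible pair $(\Delta_d,D)$ satisfies*
$$
\mathbb P[\|D\hat\beta-z_0\|\le\varepsilon]\le\pi_m+\alpha.
$$
*The estimator may be randomized and may know $L$, $z_0$, $\sigma$ and the law of the factors.*

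Part (a) is the usual null space argument, and the new statement is (b). Together they say that the best probability of stable recovery, uniformly over admissible pairs, is exactly $\pi_m$. Unlimited computation does not save a single sample over $(P_K)$.

For Gaussian factors, $\pi_m$ passes from almost $0$ to almost $1$ in a window of width $O(\sqrt p)$ around the statistical dimension of the tangent cone of $L$ at $z_0$ [1]. This transition is therefore information-theoretic in the blind model.

For example, let $z_0$ be $k$-sparse and let $L$ be the $\ell^1$-ball of radius $\|z_0\|_1$. An informed estimator can search the $k$-sparse points of $DK$. It is stable with $2k$ samples, since any $2k$ columns of $S$ are then almost surely linearly independent. Every blind estimator is subject to the Donoho–Tanner threshold [8], which is about $2k\log(p/k)$ for $k\ll p$.

### 1.4 Contributions and Related Work

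Theorem 1.1 answers (Q1). Theorems 2.2 and 2.3 answer (Q2) for symmetric convex sets, and Corollary 3.1 answers (Q3). The decoy construction uses very many features, of order $\sigma^{-m}$ in Theorem 1.1. We therefore also prove lower bounds that leave $K$ and the number of features unchanged.

Upper bounds by mean widths are given in [5, 10, 11, 20]. The failure result in [1] concerns the convex program only, and constrained least squares is not minimax optimal in general [6, 24]. The closest work on optimal rates is that of Mendelson [18]. He shows that, up to a typically negligible remainder, the Gaussian complexities in convex regression can be replaced by local entropies; see [19] for the sequence model. His procedure uses a net in the true $L^2$-metric and is thus informed. We show that, without this metric, the width can be removed from the noise term but remains in the total sample size.

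Width lower bounds are known for mean estimation in general norms [7] and for linear stochastic optimization [23], where the loss is itself defined through a support function. To our knowledge, ours are the first such bounds for general convex sets under the prediction loss.

In binary classification, it is known that entropy bounds need not suffice when the marginal distribution is unknown [9, 12]. Those examples rely on irrelevant coordinates that fit the labels by chance, which is also the idea behind our decoys. Our estimator combines empirical nets [4], selection by pairwise tests [3] and median-of-means comparisons [17].

### 1.5 Outline and Notation

Section 2 states the results for non-linear observations, Section 3 draws consequences, and Section 4 lists what remains open. All proofs are in Section 5.

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball and $B_1^d$ for the $\ell^1$-ball. For a bounded set $T$ and a standard Gaussian vector $g$, put
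$$
\operatorname{rad}(T):=\sup_{v\in T}\|v\|,\qquad w(T):=\mathbb E\sup_{v\in T}\langle g,v\rangle.
$$
A set is *$t$-separated* if all its mutual distances exceed $t$. The letters $c,C$ denote positive numerical constants whose values may change.

## 2. General Framework and Optimal Sample Complexity

### 2.1 Model Assumptions

Unless stated otherwise, $K\subset\mathbb R^d$ is compact, convex and symmetric.

- **(M1)** The data are $x_i=D^{\mathsf T}s_i$, $i=1,\dots,N$, with independent $s_i\sim\mathcal N(0,I_p)$ and $N\ge1$.
- **(M2)** The first $m\le N$ samples have labels $y_i=f(\langle s_i,z_0\rangle)$, where $\|z_0\|=1$. The function $f$ may be random, independently of the factors and across samples. With $g\sim\mathcal N(0,1)$ and $\mu:=\mathbb E[f(g)g]$, the *target* $\theta:=\mu z_0$ lies in $DK$, and
$$
\mathbb E(f(g)-\mu g)^2\le\sigma^2,\qquad \mathbb E[(f(g)-\mu g)^2g^2]\le\sigma^2.
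$$

Noise factors are included in $s_i$, so $D$ is the *extended dictionary* of [10]. Our error $\|D\hat\beta-\theta\|$ dominates the error on the signal coordinates, and the two agree when there are no noise factors.

An estimator *attains accuracy $\varepsilon$ on a class $\mathcal D$* of dictionaries if $\|D\hat\beta-\theta\|\le\varepsilon$ with probability at least $2/3$, for every $D\in\mathcal D$ and every model obeying (M1) and (M2). A blind estimator may know $K$, $\sigma$, $\varepsilon$ and $\mathcal D$.

### 2.2 Complexity Parameters and a Blind Estimator

**Definition 2.1.** Let $L$ be symmetric and convex, and let $M$ be the largest cardinality of an $\varepsilon/4$-separated subset of $L\cap\varepsilon B$. The *local entropy* and the *local effective dimension* of $L$ are
$$
h_L(\varepsilon):=\max\{1,\log M\},\qquad \delta_L(\varepsilon):=\frac{w(L\cap\varepsilon B)^2}{\varepsilon^2}.
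$$

Both are non-decreasing in $L$ and non-increasing in $\varepsilon$. Sudakov's inequality gives $h_L\lesssim1+\delta_L$, and the gap can be arbitrarily large. For $\varepsilon\le1$, the set $L=[-1,1]\times(\varepsilon/16)B\subset\mathbb R^{1+p}$ describes one strong factor and $p$ weak ones. It has $h_L(\varepsilon)\asymp1$ and $\delta_L(\varepsilon)\asymp p$.

Given $0<\varepsilon\le\sigma$, our estimator has three steps.

1. Set aside $\lfloor m/2\rfloor$ labeled samples. Let $\|\beta\|_*^2$ be the average of $\langle x_i,\beta\rangle^2$ over all other samples. Choose a maximal subset $\mathcal K\subset K$ that is $3\varepsilon$-separated in $\|\cdot\|_*$.
2. Split the reserved samples into blocks of size $\ell=\lceil\sigma^2/\varepsilon^2\rceil$, discarding any remainder. Say that $\beta$ *defeats* $\beta'$ if its squared loss is strictly smaller on more than half of the blocks.
3. Return a minimizer $\hat\beta\in\mathcal K$ of
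$$
R(\beta):=\max\{\|\beta-\beta'\|_*:\ \beta'\in\mathcal K\text{ is not defeated by }\beta\}.
$$

The *informed version* uses $\|\beta\|_*:=\|D\beta\|$ instead.

### 2.3 Main Results

**Theorem 2.2.** *Let $L=DK$ and $0<\varepsilon\le\sigma$.*

*(a) If*
$$
m\ge C\,\frac{\sigma^2}{\varepsilon^2}\,h_L(\varepsilon)\qquad\text{and}\qquad N\ge C\,\delta_L(\varepsilon), \tag{2.1}
$$
*then the above estimator satisfies $\|D\hat\beta-\theta\|\le C\varepsilon$ with probability at least $0.99$. The informed version needs only the first condition. In both cases, $\theta\in L$ may be relaxed to $\operatorname{dist}(\theta,L)\le\varepsilon$.*

*(b) If $\varepsilon\le\operatorname{rad}(L)$ and $m\le\sigma^2h_L(\varepsilon)/(2\varepsilon^2)$, then no informed estimator attains accuracy $\varepsilon/8$ on $\{D\}$, whatever $N$ is.*

The informed statements are essentially known [18]. The next theorem shows that the second condition in (2.1) is necessary for blind estimators. Let $\mathcal E(D)$ be the class of dictionaries obtained by adding one arbitrary row to $D$, that is, one hidden factor with an unknown pattern.

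**Theorem 2.3.** *Let $K$ and $D$ be given, let $L=DK$ and $0<\varepsilon\le\sigma$, and put $h=h_L(\varepsilon)$ and $\delta=\delta_L(\varepsilon)$. The following hold even if all $N$ samples are labeled.*

*(a) (Signal sets inside $L$.) If $\varepsilon\le\operatorname{rad}(L)$ and $N\le c\delta$, then for all large $d'$, no blind estimator attains accuracy $\varepsilon/1000$ on $\{D':D'B_1^{d'}\subset L\}$, with coefficient set $B_1^{d'}$.*

*(b) (Fixed $K$ and $D$.) Every $D'\in\mathcal E(D)$ has $h_{D'K}(8\varepsilon)\le5h$ and $\delta_{D'K}(\varepsilon)\le2+2\delta$. If $N\le c\delta$, no blind estimator with values in $K$ attains accuracy $\varepsilon$ on $\mathcal E(D)$.*

*(c) (Fixed $K$, arbitrary estimators.) There is a matrix $G$ such that every $D'\in\mathcal E(GD)$ has $h_{D'K}(C\varepsilon)\le Ch$ and $\delta_{D'K}(\varepsilon)\le1+\delta$. If $\Lambda\ge1$ and $N\le c\delta/\Lambda^4$, no blind estimator attains accuracy $\Lambda\varepsilon$ on $\mathcal E(GD)$.*

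On each of these classes, Theorem 2.2(a) gives accuracy $C\varepsilon$ under (2.1). Hence (2.1) is the optimal sample complexity, up to constant factors in sample size and accuracy. Part (b) applies to every estimator considered in [10], regardless of the loss function.

### 2.4 A Refinement: Prescribed Signals and Sharp Constants

The lower bound persists when the signal and the non-linearity are prescribed. Call $f$ *dominated* if the laws of $f(t)$, $t\in\mathbb R$, have densities with respect to a common $\sigma$-finite measure. This includes $f=\operatorname{sign}$, every quantizer, and every function with additive Gaussian noise.

**Theorem 2.4.** *Let the factors be standard Gaussian and let $f$ be dominated. Let $L$ be compact and convex, not necessarily symmetric, with $\theta=\mu z_0\in L$. For $0<r\le\|\theta\|$, put*
$$
T:=(L-\theta)\cap rB,\qquad r_\perp:=\max_{v\in T}\operatorname{dist}(v,\mathbb R\theta).
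$$
*Suppose that $0<\gamma<1$ and $\sqrt N\le(1-\gamma)\,w(T)/r-6$. Then, for all large $d$ and every blind estimator, some $D$ with $\theta\in D\Delta_d\subset L$ satisfies*
$$
\mathbb P[\|D\hat\beta-\theta\|\le c\gamma r_\perp]<2/3.
$$

For linear observations with sufficiently small noise, Gordon's escape theorem [5, 13] shows that $(P_K)$ has error at most $r$ with high probability once $\sqrt m\ge w(T)/r+C$. Thus the leading constant in the sample size is sharp at every scale at which $r_\perp\asymp r$, at the cost of a factor of order $\gamma$ in accuracy.

## 3. Consequences and Applications

### 3.1 When Does the Oracle Property Hold?

Define
$$
\mathrm{Dv}(K):=\sup_{D:\,DK\ne\{0\}}\frac{w(DK)^2}{\operatorname{rad}(DK)^2}.
$$
By the Dvoretzky–Milman theorem [22], this is, up to constants, the largest dimension of a nearly Euclidean linear image of $K$.

**Corollary 3.1.** *Let $0<\varepsilon\le\sigma/8$.*

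*(a) Suppose that an informed estimator attains accuracy $\varepsilon$ on $\{D\}$ with $m_0\ge1$ labels. Then the blind estimator of Section 2.2, run at scale $8\varepsilon$, attains accuracy $C\varepsilon$ provided that*
$$
m\ge Cm_0\qquad\text{and}\qquad N\ge C\min\Big\{\frac{w(DK)^2}{\varepsilon^2},\ \mathrm{Dv}(K)\frac{\varepsilon^2}{\sigma^2}\,m_0\Big\}.
$$

*(b) For every $K$, there is a class of dictionaries on which an informed estimator attains accuracy $\varepsilon$ with $C\sigma^2/\varepsilon^2$ samples, while for each $\Lambda\ge1$, every blind estimator needs $c\,\mathrm{Dv}(K)/\Lambda^4$ samples to attain accuracy $\Lambda\varepsilon$.*

The worst-case ratio of blind to informed sample size is therefore of order
$$
1+\mathrm{Dv}(K)\,\varepsilon^2/\sigma^2.
$$
In this sense, the oracle property holds for all dictionaries exactly when $\varepsilon\lesssim\sigma/\sqrt{\mathrm{Dv}(K)}$. Some values are listed below.

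| Coefficient set $K$ | Order of $\mathrm{Dv}(K)$ |
|---|---|
| $B_1^d$ | $\log(2d)$ |
| $\sqrt k\,B_1^d\cap B$ | $k\log(2d/k)$ |
| Nuclear norm ball in $\mathbb R^{n\times n}$ | $n$ |
| Euclidean ball in $\mathbb R^d$ | $d$ |

The lower estimates follow by taking $D=I$. The upper estimates follow from standard nets, since $F\subset K\subset C\operatorname{conv}F$ implies $\mathrm{Dv}(K)\lesssim\log|F|$.

### 3.2 Heavy-Tailed Factors

An extension to heavy-tailed factors is proposed in [10, Sec. 4]. Bartl and Mendelson [2] obtain Gaussian-type guarantees under heavy tails when approximate $L^2$-distances are supplied to the estimator. The next result shows that some information of this kind is needed.

**Corollary 3.2.** *Let the factors have independent Student-$t$ coordinates with $\nu\ge3$ degrees of freedom, normalized to unit variance. Let $y_i=\langle s_i,\theta\rangle+\zeta_i$ with $\theta\in DB_1^d\subset B_1^p$ and $p\ge2$. An informed estimator attains any accuracy $\varepsilon\le1$ with $C\log(2p)/\varepsilon^4$ samples. For large $d$, a blind estimator needs $c_\nu(p/\log p)^{1/\nu}$ samples to attain accuracy $1/1000$.*

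With Gaussian factors, $C\log(2p)/\varepsilon^4$ samples would suffice for a blind estimator as well. The corollary extends an obstruction found by Lecué and Mendelson [15] for basis pursuit to all blind methods.

## 4. Conclusion and Outlook

Local entropy counts the labels needed to choose between substantially different signals. Local mean width counts the samples needed to learn which signals are substantially different. Knowing the dictionary removes the second task, and unlabeled data can perform it.

Three questions remain open.

- *Computation.* The estimator of Section 2.2 uses a net and is not efficient in general.
- *Local bounds for unconstrained estimators.* Theorem 2.3(b) requires $\hat\beta\in K$. Part (c) removes this restriction, but changes the fine structure of the dictionary.
- *Non-Gaussian rates.* Theorem 1.1 covers all densities, whereas our matching bounds at a prescribed accuracy require Gaussian factors.

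## 5. Proofs

In each lower bound, we draw the model at random and bound the average success probability. We may therefore assume that the estimator is deterministic.

### 5.1 Proof of Theorem 1.1

*Part (a).* Since $z_0\in DK$, every solution of $(P_K)$ obeys $\|S(D\hat\beta-z_0)\|\le2\sigma\|\zeta\|$. If $\ker S\cap(L-z_0)=\{0\}$, compactness gives
$$
\kappa:=\inf\{\|Sv\|:v\in L-z_0,\ \|v\|\ge\varepsilon\}>0.
$$
The error is at most $\varepsilon$ whenever $2\sigma\|\zeta\|<\kappa$. This event does not depend on $(K,D)$, and its probability has a limit of at least $\pi_m$ as $\sigma\to0$.

*Part (b).* If $m\ge p$, then $\pi_m=1$. So let $m<p$, in which case $S$ is almost surely surjective.

**Step 1: Touching has probability zero.** Let $\mathcal B$ be the set of surjective $S$ whose kernel contains a non-zero $v\in L-z_0$ but no interior point of $L-z_0$. Fix such $S$ and $v$, an interior point $e$ of $L-z_0$, and a matrix $E_0$ with $E_0v=-Se$.

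For $E$ in a small ball around $E_0$ and all small $t>0$, the matrix $S_t=S+tE$ is surjective. With $S_t^+$ denoting its pseudoinverse, the point
$$
e_t:=e-S_t^+\big(S_te+(1-t)Ev\big)
$$
is close to $e$. Hence $(1-t)v+te_t$ is an interior point of $L-z_0$, and direct substitution shows that it lies in $\ker S_t$. Thus $S_t\notin\mathcal B$.

It follows that no point of $\mathcal B$ is a Lebesgue density point, so $\mathcal B$ is a null set. Consequently, $z_0+\ker S$ meets $\operatorname{int}L$ with probability $1-\pi_m$.

**Step 2: A random dictionary.** Exhaust $\operatorname{int}L$ by convex bodies. By Step 1, there are a convex body $L'\subset\operatorname{int}L$ and $r>0$ such that
$$
U:=S(z_0+rB)\subset\operatorname{int}(SL') \tag{5.1}
$$
with probability at least $1-\pi_m-\alpha$. For $z\in z_0+rB$, put
$$
A_z:=I+(z_0-z)z^{\mathsf T}/\|z\|^2,
$$
so that $A_zz=z_0$. As $r\to0$, these matrices tend uniformly to $I$. After decreasing $r$, we therefore have $A_zL'\subset L$ and $\|A_z^{-1}\|\le2$. We may also assume that the laws of $SA_z$ and $S$ differ by at most $\alpha$ in total variation, because $S$ has a density and linear changes of variables act continuously on $L^1$.

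Independently, draw $J$ uniformly from $\{1,\dots,d\}$, draw $v_J=z$ uniformly from $z_0+rB$, and draw the other $v_j$ uniformly from $L'$. Set $V=[v_1|\cdots|v_d]$ and $D=A_zV$. Then $(\Delta_d,D)$ is admissible, and $\|D\hat\beta-z_0\|\le\varepsilon$ implies
$$
\|V\hat\beta-z\|\le2\varepsilon. \tag{5.2}
$$
The data are $(SA_z)V$ and $(SA_z)z+\sigma\zeta$. At a cost of $\alpha$ in probability, we replace them by
$$
X=SV,\qquad y=Sz+\sigma\zeta.
$$
We also reveal $S$ to the estimator. Write $X_j=Sv_j$.

**Step 3: Density bounds.** Choose a unit vector $u=u(S)\in\ker S$. Given $S$, let $q$ be the density of a decoy column $X_j$, $j\ne J$, and let $\phi$ be the density of $Sz$. The density $\phi$ is bounded and supported on $U$.

The value $q(x)$ is proportional to the volume of the fiber $L'\cap S^{-1}x$. Under (5.1), this volume is bounded below on the compact set $U$. Moreover, given its image, each $v_j$ is uniform on the corresponding fiber of $L'$ or of $z_0+rB$.

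Hence there is a constant $M$, independent of $\sigma$ and $d$, such that the following hold together with probability at least $1-\pi_m-2\alpha$:

1. $\phi\le Mq$ and $U\subset MB$.
2. For every $x\in U$, the conditional density of $\langle u,v_j\rangle$ for a decoy with $X_j=x$ is at most $M$.
3. The conditional density of $\langle u,z\rangle$ given $(S,Sz)$ is at most $M$.

The first two conditions depend only on $S$, and the third only on $(S,X_J)$.

**Step 4: The index $J$ cannot be found.** Let $\varphi_\sigma$ be the density of $\sigma\zeta$. If $S$ satisfies condition 1, then every guess $\hat J=\hat J(S,X,y)$ obeys
$$
\begin{aligned}
\mathbb P[\hat J=J\mid S]
&=\frac1d\int\frac{\phi(X_{\hat J})}{q(X_{\hat J})}\,\varphi_\sigma(y-X_{\hat J})\prod_{j=1}^dq(X_j)\,dX\,dy\\
&\le\frac Md\int\sup_{\|x\|\le M}\varphi_\sigma(y-x)\,dy.
\end{aligned}
$$
The last integral is finite, and it is $O(\sigma^{-m})$ as $\sigma\to0$. So this probability is at most $\alpha$ for large $d$.

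**Step 5: Recovery requires finding $J$.** Let $\hat J$ maximize $|\hat\beta_j|$ among the indices with $X_j\in U$, which include $J$. Given $(S,X,y,J)$, the $v_j$ are independent, and
$$
\langle u,V\hat\beta-z\rangle=(\hat\beta_J-1)\langle u,z\rangle+\sum_{j\ne J}\hat\beta_j\langle u,v_j\rangle.
$$
If $\hat J\ne J$, then either $|\hat\beta_J-1|\ge1/2$ or $|\hat\beta_{\hat J}|\ge|\hat\beta_J|\ge1/2$. Under conditions 2 and 3, one summand, and hence the whole sum, then has a density bounded by $2M$. The conditional probability of (5.2) is at most $8M\varepsilon$.

With $\varepsilon=\alpha/(8M)$, the total success probability is at most $\pi_m+5\alpha$. Replacing $\alpha$ by $\alpha/5$ finishes the proof. ∎

### 5.2 Auxiliary Results

We use three standard facts. In the first two, $S\in\mathbb R^{n\times p}$ has independent standard Gaussian entries.

**(F1)** (Gordon's min-max inequality and Gaussian concentration [13, 22].) Let $T\subset rB$ be compact and convex, and let $t>0$. With probability at least $1-e^{-t^2/2}$, the set $ST$ contains the centered ball of radius $w(T)-r\sqrt n-rt$, provided this number is positive.

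**(F2)** (Matrix deviation [16].) For bounded symmetric $T$,
$$
\mathbb E\sup_{v\in T}\big|\|Sv\|-\sqrt n\|v\|\big|\le Cw(T).
$$
Apply this to $T=2(L\cap\varepsilon B)$, with $L$ symmetric and convex, and rescale longer vectors. If $n\ge C\delta_L(\varepsilon)$, Markov's inequality shows that with probability at least $0.999$,
$$
\big|n^{-1/2}\|Sv\|-\|v\|\big|\le\tfrac12\max\{\|v\|,2\varepsilon\}\qquad\text{for all }v\in2L. \tag{5.3}
$$

**(F3)** (Fano's inequality.) Let $u$ be a random parameter. Suppose that the data laws satisfy $\mathrm{KL}(P_u\|P_0)\le I$ for some fixed $P_0$, and that each fixed output is successful with prior probability at most $e^{-t}$. Then every estimator succeeds with probability at most $(I+\log2)/t$.

**Lemma 5.1.** *Let $L$ be symmetric and convex, $h=h_L(\varepsilon)$, $x\in L$, and let $j\ge0$ be an integer. Then $L\cap(x+2\cdot4^j\varepsilon B)$ is covered by at most $e^{(j+1)h}$ balls of radius $\varepsilon/2$ centered in $L$. Moreover,*
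$$
h_{\mathbb R\times L}(8\varepsilon)\le5h,\qquad\delta_{\mathbb R\times L}(\varepsilon)\le2+2\delta_L(\varepsilon). \tag{5.4}
$$

*Proof.* For $t\ge\varepsilon$, the map $v\mapsto\varepsilon(v-x)/(2t)$ sends $L\cap(x+2tB)$ into $L\cap\varepsilon B$. A maximal $t/2$-separated subset of the former set thus has at most $e^h$ points, and it is a $t/2$-net. Iterate for $t=4^j\varepsilon,\dots,4\varepsilon,\varepsilon$.

Next, cover $L\cap8\varepsilon B$ in this way and cut $[-8\varepsilon,8\varepsilon]$ into 16 equal intervals. The resulting products have diameter less than $2\varepsilon$, so $h_{\mathbb R\times L}(8\varepsilon)\le2h+\log16\le5h$. Finally, $w((\mathbb R\times L)\cap\varepsilon B)\le\varepsilon+w(L\cap\varepsilon B)$. ∎

### 5.3 Proof of Theorem 2.2

*Part (a).* At least $N/2$ samples enter $\|\cdot\|_*$, so (5.3) holds for them with probability at least $0.999$. We condition on such a sample. The informed version satisfies the corresponding inequality trivially.

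By (5.3), the points $D\beta$, $\beta\in\mathcal K$, are $2\varepsilon$-separated and form a $6\varepsilon$-net of $L$. Fix $\beta^\circ\in\mathcal K$ with $\|D\beta^\circ-\theta\|\le7\varepsilon$.

Put $\xi=y-\langle s,\theta\rangle$. Splitting $s$ into its independent components along $z_0$ and $z_0^\perp$, we obtain from (M2)
$$
\mathbb E[\xi s]=0,\qquad\mathbb E[\xi^2\langle s,v\rangle^2]\le\sigma^2\|v\|^2\quad\text{for all }v. \tag{5.5}
$$

Let $\beta\in\mathcal K\setminus\{\beta^\circ\}$, $v=D(\beta-\beta^\circ)$ and $r=\|v\|$. On one block, the average loss of $\beta$ minus that of $\beta^\circ$ equals $Q-W$, where
$$
Q=\frac1\ell\sum_i\langle s_i,v\rangle^2,\qquad
W=\frac2\ell\sum_i\big(\xi_i+\langle s_i,\theta-D\beta^\circ\rangle\big)\langle s_i,v\rangle.
$$
By (5.5) and the Cauchy–Schwarz inequality,
$$
\mathbb E|W|\le2(\sigma/\sqrt\ell+7\varepsilon)r\le16\varepsilon r.
$$
If $Q\le\tau r^2$, then at least half of the terms $\langle s_i,v\rangle^2$ are at most $2\tau r^2$. Since $\langle s,v\rangle/r$ has a density bounded by $\sqrt2$, Markov's inequality gives $\mathbb P[Q\le\tau r^2]\le8\sqrt\tau$. Taking $\tau=(\varepsilon/r)^{2/3}$ yields
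$$
\mathbb P[Q\le W]\le8\sqrt\tau+\frac{16\varepsilon}{\tau r}=24(\varepsilon/r)^{1/3}.
$$
If there are $b$ blocks, then $\beta^\circ$ fails to defeat $\beta$ with probability at most $(96(\varepsilon/r)^{1/3})^{b/2}$.

By (2.1), we may assume $b\ge20h$, where $h=h_L(\varepsilon)$. Lemma 5.1 shows that at most $e^{(j+2)h}$ points of $\mathcal K$ have $4^j\varepsilon<r\le4^{j+1}\varepsilon$. For $j\ge20$, we have $96\cdot4^{-j/3}\le4^{-j/6}$, and
$$
\sum_{j\ge20}e^{(j+2)h}\,4^{-jb/12}<0.001.
$$
Outside an event of this probability, $\beta^\circ$ defeats every $\beta$ with $r>r_0:=4^{20}\varepsilon$. Then (5.3) gives $R(\beta^\circ)\le3r_0/2$.

If $\|D(\hat\beta-\beta^\circ)\|>r_0$, then $\hat\beta$ does not defeat $\beta^\circ$, and so
$$
\|\hat\beta-\beta^\circ\|_*\le R(\hat\beta)\le R(\beta^\circ)\le3r_0/2.
$$
In either case, (5.3) yields $\|D\hat\beta-\theta\|\le3r_0+7\varepsilon$.

*Part (b).* The set $L\cap\varepsilon B$ contains a segment of length $2\varepsilon$, so $h\ge\log8$. Draw $\theta$ uniformly from an $\varepsilon/4$-separated subset of size $e^h$, and let $y_i=\langle s_i,\theta\rangle+\sigma\zeta_i$. Even if the factors are revealed, the divergence from the model with $\theta=0$ is at most $m\varepsilon^2/(2\sigma^2)\le h/4$. Each output is within $\varepsilon/8$ of at most one target. By (F3), the success probability is at most $1/4+1/3<2/3$. ∎

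### 5.4 Proofs of Theorem 2.3(a) and Theorem 2.4

The following lemma hides one feature among decoys that lie in a hyperplane.

**Lemma 5.2.** *Let $s$ have a density and satisfy $\mathbb E[ss^{\mathsf T}]=I$. Let $u$ be a unit vector and $P$ the orthogonal projection onto $u^\perp$. Assume that $\langle s,u\rangle$ is symmetric, has a density bounded by $1$, and is independent of $Ps$. Let $\lambda:=\langle\theta,u\rangle>0$, and let the labels be a dominated random function of $\langle s,\theta\rangle$.*

*Let $F\subset u^\perp$ be compact and convex, and let $S$ have $N+1$ independent rows distributed as $s$. Suppose that*
$$
\mathbb P[S\theta\in\operatorname{int}(SF)]\ge0.98.
$$
*Then, for all large $d$ and every blind estimator using $N$ samples, there is a dictionary with one column equal to $\theta$ and all others in $F$ for which*
$$
\mathbb P[\|D\hat\beta-\theta\|\le\lambda/1000]\le0.55.
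$$

*Proof.* Place $\theta$ in a uniformly random column. Draw the other columns independently and uniformly from $F$, relative to its affine hull. Let $X=SD$. The estimator sees the first $N$ rows of $X$ and their labels $y$. We use the last row as a test and put $b=\operatorname{sign}\langle s_{N+1},u\rangle$.

We compare this with a null model, in which the column $\theta$ is replaced by another decoy while $y$ and $b$ are generated as before. Condition on $(SP,y,b)$. The images of the decoys are independent, with a density $q$ that is positive on $\operatorname{int}(SF)$. (The hypothesis forces $\dim F\ge N+1$, so this interior is almost surely non-empty.) Because the labels are dominated, $S\theta=SP\theta+\lambda Su$ has a conditional density $\phi$.

The absolutely continuous part of the law of $X$ with respect to the null law has density $d^{-1}\sum_j\phi(X_j)/q(X_j)$. By the law of large numbers, the conditional total variation distance satisfies
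$$
\mathbb E_{\mathrm{null}}\Big(1-\frac1d\sum_{j=1}^d\frac{\phi(X_j)}{q(X_j)}\Big)_+\longrightarrow\int_{\{q=0\}}\phi\qquad(d\to\infty).
$$
The limit has expectation at most $0.02$. By dominated convergence, the two laws of $(SP,X,y,b)$ differ by at most $0.03$ for large $d$.

Consider the event
$$
\mathcal A:=\big\{b\,(\langle x_{N+1},\hat\beta\rangle-\langle s_{N+1},P\theta\rangle)>0\big\}.
$$
In the null model, $b$ is a fair sign independent of $(SP,X,y)$. Hence $\mathbb P[\mathcal A]\le0.53$ in the original model.

On the other hand, the expression in parentheses equals
$$
\lambda\langle s_{N+1},u\rangle+\langle s_{N+1},D\hat\beta-\theta\rangle,
$$
and $s_{N+1}$ is independent of $(D,\hat\beta)$. The first term has absolute value at most $\lambda/100$ with probability at most $0.02$. Given success, the second has absolute value at least $\lambda/100$ with probability at most $0.01$, by Chebyshev's inequality. Thus $\mathbb P[\mathcal A]\ge0.97\,\mathbb P[\text{success}]$, and the claim follows. ∎

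*Proof of Theorem 2.3(a).* Let $T=L\cap\varepsilon B$, choose $\theta\in T$ with $\|\theta\|=\varepsilon$, and put $u=\theta/\varepsilon$. For $v\in T$, we have $Pv=v-t\theta$ with $|t|\le1$. Therefore $F:=\frac12PT$ lies in $L\cap u^\perp$, and
$$
\operatorname{rad}(F)\le\varepsilon/2,\qquad w(F)\ge\varepsilon(\sqrt\delta-1)/2.
$$
If $N\le c\delta$, then (F1) with $t=4$ shows that $SF\supset11\varepsilon\sqrt{N+1}\,B$ with probability at least $0.99$. By Markov's inequality, $\|S\theta\|\le10\varepsilon\sqrt{N+1}$ with probability at least $0.99$. Apply Lemma 5.2 with $y=\langle s,\theta\rangle+\sigma\zeta$. ∎

*Proof of Theorem 2.4.* The hypothesis gives $w(T)>r$, so $r_\perp>0$. Choose a unit vector $e\perp\theta$ and $v_1\in T$ with $\langle e,v_1\rangle=r_\perp$. Put $\kappa=\gamma r_\perp/4$.

Let $T_+$ and $T_-$ be the parts of $T$ on which $\langle e,\cdot\rangle$ is at least and at most $-2\kappa$, respectively. A Gaussian supremum over a subset of $rB$ has variance at most $r^2$. Hence one of these parts has width at least $w(T)-2r$.

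If it is $T_+$, put $T'=(1-\gamma)T_++\gamma v_1$. Otherwise, put $T'=T_-$ and replace $e$ by $-e$. In both cases, $T'\subset T$ is compact and convex, and
$$
w(T')\ge(1-\gamma)w(T)-2r,\qquad\langle e,v\rangle\ge2\kappa\quad\text{for all }v\in T'.
$$
By (F1) with $n=N+1$ and $t=3$, we have $0\in\operatorname{int}(ST')$ with probability at least $0.98$.

Let $a=\kappa\theta/\|\theta\|^2-e$. Then $\|a\|\le2$ and $\langle a,\theta\rangle=\kappa$. Since $r\le\|\theta\|$, we also have $\langle a,\theta+v\rangle\le0$ for $v\in T'$. So every segment $[\theta,\theta+v]$ with $v\in T'$ meets $F:=L\cap a^\perp$ at a point other than $\theta$.

If $0\in\operatorname{int}(ST')$, the convex set $S(F-\theta)$ therefore positively spans $\mathbb R^{N+1}$, which means that $S\theta\in\operatorname{int}(SF)$. Lemma 5.2 applies with $u=a/\|a\|$ and $\lambda\ge\gamma r_\perp/8$. ∎

### 5.5 Proofs of Theorem 2.3(b) and (c)

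*Part (b).* Every $D'\in\mathcal E(D)$ satisfies $D'K\subset\mathbb R\times L$, so the complexity bounds follow from (5.4).

Put $T=L\cap\varepsilon B$, $w=w(T)=\varepsilon\sqrt\delta$ and $\tau=4\varepsilon/w$. As $1\le N\le c\delta$, we have $w\ge\varepsilon$. Draw $g\sim\mathcal N(0,I_p)$, and let $v=v(g)$ maximize $\langle g,\cdot\rangle$ on $T$. Define
$$
D'=\begin{bmatrix}\tau g^{\mathsf T}D\\ D\end{bmatrix},\qquad
\theta=(\tau\langle g,v\rangle,\,v)\in D'K.
$$
Write the factors as $(t_i,s_i)\in\mathbb R\times\mathbb R^p$, and put $s_i'=s_i+\tau t_ig$. With linear observations, the data are
$$
x_i=D^{\mathsf T}s_i',\qquad y_i=\langle s_i',v\rangle+\sigma\zeta_i.
$$
We reveal $Z=(t_i,s_i')_{i\le N}$ to the estimator. Let $\hat v=D\hat\beta$ if $\|D\hat\beta\|\le2\varepsilon$, and let $\hat v=0$ otherwise. Since $\hat\beta\in K$, we have $\hat v\in2T$.

Gaussian conditioning gives $g=\bar g+\kappa g'$, where
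$$
\bar g=\mathbb E[g\mid Z],\qquad\kappa=(1+\tau^2\|t\|^2)^{-1/2},
$$
and $g'$ is standard Gaussian and independent of $Z$. Given $t=(t_i)$, the vector $\bar g$ is centered Gaussian with covariance $(1-\kappa^2)I$, and $1-\kappa^2\le\tau^2\|t\|^2$. Hence
$$
\mathbb E|\langle\bar g,\hat v\rangle|\le2w\tau\sqrt N=8\varepsilon\sqrt N.
$$

The variable $\langle g,v\rangle$ has mean $w$ and variance at most $\varepsilon^2$, so $\mathbb E\|\theta\|^2\le33\varepsilon^2$. Comparing the labels with pure noise bounds the mutual information:
$$
I(g';Z,y)=I(g';y\mid Z)\le\frac{N\,\mathbb E\|\theta\|^2}{2\sigma^2}\le17N.
$$
Since $\|\hat v\|\le2\varepsilon$, the Donsker–Varadhan inequality gives, for every $\lambda>0$,
$$
\lambda\,\mathbb E|\langle g',\hat v\rangle|\le17N+\log2+2\lambda^2\varepsilon^2.
$$
Optimizing yields $\mathbb E|\langle g',\hat v\rangle|\le12\varepsilon\sqrt N$. Altogether, $\mathbb E|\langle g,\hat v\rangle|\le20\varepsilon\sqrt N$.

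If $\|D'\hat\beta-\theta\|\le\varepsilon$, then $\hat v=D\hat\beta$ and $\langle g,\hat v\rangle\ge\langle g,v\rangle-w/4$. So either $\langle g,v\rangle\le w/2$ or $\langle g,\hat v\rangle\ge w/4$. By Chebyshev's and Markov's inequalities, the success probability is at most $4/\delta+80\sqrt{N/\delta}$. This is less than $2/3$ for small $c$.

*Part (c).* If $\delta<16$, take $G=0$; the lower bound is then vacuous. Otherwise, let $n=\lfloor\delta/16\rfloor$ and $G=n^{-1/2}S$ for a standard Gaussian $S\in\mathbb R^{n\times p}$. By (F1) with $t=\sqrt n$,
$$
GL\supset\varepsilon B \tag{5.6}
$$
with probability at least $1-e^{-1/2}$.

We claim that $G$ can also be chosen with $h_{GL}(C\varepsilon)\le Ch$. For $A=2\cdot4^j$, Lemma 5.1 gives
$$
L\cap A\varepsilon B\subset F+2(L\cap\varepsilon B),
$$
where $F\subset2A\varepsilon B$ has at most $e^{(j+1)h}$ points. Consequently,
$$
\sqrt{\delta_L(A\varepsilon)}\le3\sqrt{(j+1)h}+2\sqrt\delta/A.
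$$
Fix a large numerical $j$, and then a large numerical $C_1$. If $\delta\ge C_1h$, this bound allows us to apply (F2) at scale $A\varepsilon$. Choose $G$ satisfying both (5.6) and (5.3) at that scale.

Any $4A\varepsilon$-separated subset of $GL\cap16A\varepsilon B$ then lifts to an $\varepsilon$-separated subset of $L\cap32A\varepsilon B$. By Lemma 5.1, $h_{GL}(16A\varepsilon)\le(j+4)h$. If instead $\delta<C_1h$, a volume comparison in $\mathbb R^n$ gives $h_{GL}\le n\log9\le Ch$ at every scale. This proves the claim.

The entropy bound for $\mathcal E(GD)$ now follows from (5.4). The bound on the effective dimension holds because these dictionaries have $n+1$ rows.

The lower bound uses a spiked covariance model, as in principal component analysis [14]. Let $a=2\Lambda$, and draw $u$ uniformly from the unit sphere of $\mathbb R^n$. By (5.6), we may take
$$
D'=\begin{bmatrix}a\,u^{\mathsf T}GD\\ GD\end{bmatrix},\qquad\theta=(a\varepsilon,\varepsilon u)\in D'K.
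$$
With linear observations, the data are functions of independent pairs
$$
s_i'\sim\mathcal N(0,I+a^2uu^{\mathsf T}),\qquad y_i=\varepsilon\langle s_i',u\rangle+\sigma\zeta_i.
$$
The divergence of each pair from $\mathcal N(0,I)\otimes\mathcal N(0,\sigma^2)$ is at most $a^2/2+(1+a^2)/2\le2a^2$.

Put $\hat v=GD\hat\beta$. An error of at most $\Lambda\varepsilon$ forces $\langle u,\hat v\rangle\ge\varepsilon/2$ and $\|\hat v\|\le a\varepsilon$. For a fixed output, $u$ must therefore lie in a spherical cap of measure at most $e^{-n/(8a^2)}$. By (F3), the success probability is at most $8a^2(2a^2N+1)/n$. This is less than $2/3$ if $N\le c\delta/\Lambda^4$. ∎

### 5.6 Proofs of the Corollaries

*Proof of Corollary 3.1.* We first show that, for $L=DK$ and every $t>0$,
$$
\delta_L(t)\le C\,\mathrm{Dv}(K)\,h_L(t). \tag{5.7}
$$
As in [24], we remove the longest directions of $L$. Let $k=\lceil2h_L(t)\rceil$. If $\dim L\le k$, then $\delta_L(t)\le k$, which suffices because $\mathrm{Dv}(K)\ge2/\pi$.

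Otherwise, choose $v_1,\dots,v_k\in L$ spanning a parallelepiped of maximal volume. Let $V$ be their span and $\rho=\max_{v\in L}\operatorname{dist}(v,V)$. By maximality, each $v_i$ has distance at least $\rho$ from the span of the others. The dual basis $(v_i^*)$ of $V$ therefore has norms at most $1/\rho$. For $x$ uniform in $V\cap tB$,
$$
\mathbb E\sum_{i=1}^k|\langle v_i^*,x\rangle|\le t\sqrt k/\rho.
$$
If $\rho\ge2t\sqrt k$, then at least half of this ball lies in $\operatorname{conv}\{\pm v_i\}\subset L$. A volume comparison would give $h_L(t)\ge\log(4^k/2)>h_L(t)$, which is impossible. Thus $\rho<2t\sqrt k$, and
$$
w(L\cap tB)\le t\sqrt k+w(P_{V^\perp}DK)\le t\sqrt k+2t\sqrt{k\,\mathrm{Dv}(K)}.
$$
This proves (5.7).

For (a), if $\operatorname{rad}(L)<8\varepsilon$, then every output in $K$ has error at most $16\varepsilon$. Otherwise, Theorem 2.2(b) gives $h_L(8\varepsilon)\le128\,m_0\varepsilon^2/\sigma^2$. Apply Theorem 2.2(a) at scale $8\varepsilon$, using (5.7) and $\delta_L(8\varepsilon)\le w(L)^2/\varepsilon^2$.

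For (b), let $\varepsilon'=c_0\varepsilon$ with a small numerical $c_0$. Choose and rescale $D$ so that $\operatorname{rad}(L)=\varepsilon'/8$ and $w(L)^2\ge\mathrm{Dv}(K)\operatorname{rad}(L)^2/2$. Then $h_L(\varepsilon')=1$ and $\delta_L(\varepsilon')\ge\mathrm{Dv}(K)/128$. Take the class from Theorem 2.3(c) at scale $\varepsilon'$. Theorem 2.2(a) gives the informed bound, and Theorem 2.3(c), with $\Lambda/c_0$ in place of $\Lambda$, gives the blind one. ∎

*Proof of Corollary 3.2.* The proof of Theorem 2.2(a) for the informed estimator uses only (5.5), the identity $\mathbb E[ss^{\mathsf T}]=I$, and the bound $\sqrt2$ on the densities of one-dimensional marginals. The first two clearly hold here. The third follows from [21, Thm. 1.2], since the coordinates are independent with densities bounded by $1$. Sudakov's inequality gives $h_{B_1^p}(\varepsilon)\lesssim\log(2p)/\varepsilon^2$, and the upper bound follows.

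For the lower bound, let $\theta=u=e_1$, $F=B_1^p\cap e_1^\perp$ and $n=N+1$. By Markov's inequality, $\|Se_1\|_1\le100n$ with probability at least $0.99$.

Call a column of $S$ *$i$-spiked* if its $i$-th entry has absolute value at least $103n$ and its other entries have $\ell^1$-norm at most $2n$. This event has probability at least $c_\nu' n^{-\nu}$. If $N\le c_\nu(p/\log p)^{1/\nu}$ with $c_\nu$ small, then with probability at least $0.99$, each $i\le n$ has an $i$-spiked column among columns $2,\dots,p$.

In that case, the support function of $SF$ is at least $101n\|\cdot\|_\infty$, so $SF\supset101n\,B_1^n$. Hence $S\theta\in\operatorname{int}(SF)$ with probability at least $0.98$, and Lemma 5.2 applies. ∎
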